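\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}

\title{\large A DIMENSION-FREE EFFICIENCY BOUND FOR INTEGRATED AND SIGNED-RANK TESTS UNDER SKEW ALTERNATIVES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Durio and Nikitin (2016) found that integrated distribution-free tests are highly efficient under skew alternatives for five densities on the line. We prove that an integrated Kolmogorov test built on optimal transport has local Bahadur efficiency above $15/16$ for every symmetric log-concave density, in every dimension and every direction of skewness. A signed-rank test has the same guarantee when the density is unknown. The constant cannot be raised beyond $3/\pi$. The proof rests on a sharp inequality for the derivatives of the Brenier map.
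\end{abstract}

\begin{keyword}
Integrated empirical process \sep Bahadur efficiency \sep skew alternative \sep optimal transport \sep log-concave density
\MSC 62G10 \sep 62G20 \sep 62H15 \sep 49Q22
\end{keyword}
\end{frontmatter}

\section{Introduction}

The standard argument for distribution-free tests is that they never lose much efficiency. Under location alternatives on the line, the efficiency of the Wilcoxon test relative to Student's test is at least $0.864$ \cite{HL}, and that of the normal scores test is at least $1$ \cite{CS}.

Henze and Nikitin \cite{HN00,HN02} constructed goodness-of-fit tests from the integrated empirical process. Durio and Nikitin \cite{DN} examined them under skew alternatives and obtained, for five symmetric densities, local Bahadur efficiencies between $0.79$ and $1$. They also saw that the integrated Kolmogorov test, which is an omnibus test, is as efficient as the linear Chapman--Moses test. Five examples do not tell us whether such high values are the rule. Nor do they say what happens in several dimensions, where skew models are widely used \cite{AC}. There the alternative has the density
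\begin{equation}\label{skew}
h(x,\theta)=2f(x)G(\theta\ip vx),\qquad x\in\R^d,\quad\theta\ge0,
\end{equation}
with an even density $f$, a symmetric distribution function $G$ and a direction $v\ne0$.

In $\R^d$ the role of the probability integral transform is played by the optimal transport map to a fixed law \cite{CGHH,HBCM}. Efficiency bounds for the resulting tests were given by Deb, Bhattacharya and Sen \cite{DBS}, and signed-rank tests of this kind were developed by Huang and Sen \cite{HS}; see also \cite{HP} for elliptical ranks. The bounds known to us concern location alternatives and special families, such as elliptical laws and laws with independent components, for which the transport problem is one-dimensional. For a general density the map is only known as the solution of a Monge--Amp\`ere equation.

We show that high efficiency under skew alternatives is the rule in the whole log-concave class. After a linear standardization, defined by a convex minimization problem, the integrated Kolmogorov test with normal scores has local efficiency above $15/16=0.9375$ for all $d$, $f$, $G$ and $v$. No transformation to normal scores can guarantee more than $3/\pi=0.9549\ldots$, even for $d=1$. Without symmetry of $f$ our bound is $4/5$. Some standardization is necessary: the usual linear test based on optimal transport satisfies the bound on average over directions, but its efficiency in a single direction can be below $6/d$.

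The main step is the sharp inequality
$$
3\,\E\|D^2T\|^2\le\E\|DT\|^2
$$
for the optimal map $T$ from the standard normal law to any log-concave law. The differentiated Monge--Amp\`ere equation and the diffusion operator in its proof come from Caffarelli \cite{Caf}, Kolesnikov \cite{Kol}, and Klartag and Kolesnikov \cite{KK}. The idea of playing the third-derivative terms of such an equation against a Poincar\'e inequality for the Hessian appears, for moment measures, in the proof of the sharp thin-shell inequality presented by Chen and Klartag \cite{CK}. Standardization by an extremal problem is familiar in convex geometry \cite{GM}. The slicing theorem of Klartag and Lehec \cite{KL} would give an unspecified positive bound for the average efficiency; we return to this connection in Section 7.

The tests and the main theorem are presented in Section 2, and the slopes are calculated in Section 3. Sections 4 and 5 contain the transport inequalities and the lower bounds. Section 6 treats an unknown density. Examples and a summary table are given in Section 7, and local optimality is discussed in Section 8.

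\section{Tests based on the multivariate integrated empirical process}

We write $\gamma$ for the standard normal law on $\R^d$ and $\Phi$ for the standard normal distribution function. For a matrix or a tensor, $\|\cdot\|^2$ is the sum of squared entries. The letter $X$ denotes a vector with density $f$. Two conditions are assumed throughout.

\smallskip
\noindent{\it Condition 1.} The vector $X$ has mean zero and finite covariance matrix $\Sigma$.

\noindent{\it Condition 2.} We have $G(y)+G(-y)=1$, and the derivative $g(0)=G'(0)>0$ exists.
\smallskip

To include asymmetric $f$ we use the density
\begin{equation}\label{alt}
h(x,\theta)=f(x)G(\theta\ip vx)\big/\,\E G(\theta\ip vX),
\end{equation}
which is (\ref{skew}) when $f$ is even. Given a sample $X_1,\dots,X_n$ from (\ref{alt}), we test $H_0:\theta=0$ against $H_1:\theta>0$. The tests use neither $G$ nor $v$.

Call a Borel map $R:\R^d\to\R^d$ a {\it rank map} if $Z=R(X)$ has law $\gamma$. Put $Z_i=R(X_i)$, and for a unit vector $u$ let $F_{n,u}$ be the empirical distribution function of the numbers $\ip u{Z_i}$. Our statistics are
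$$
\bar D_n=\sqrt n\sup_{|u|=1,\;t\in\R}\Big|\int_{-\infty}^t\big(F_{n,u}(s)-\Phi(s)\big)ds\Big|,
\qquad
\omega_n=\Big|\frac1{\sqrt n}\sum_{i=1}^nZ_i\Big|.
$$
They are normal scores versions of the integrated Kolmogorov and the Chapman--Moses statistics; projections of integrated empirical processes were used earlier in \cite{JW}. The null laws depend only on $n$ and $d$. In particular, $\omega_n^2$ is exactly $\chi^2_d$.

It remains to choose $R$. Let $Y$ have a density and a finite second moment. By Brenier's theorem \cite{Bre,Vil}, exactly one coupling of $Y$ with $Z\sim\gamma$ maximizes $\E\ip YZ$. In this coupling $Y=T(Z)$ and $Z=T^{-1}(Y)$, where $T=\nabla\psi$ and $T^{-1}=\nabla\psi^*$ for a convex function $\psi$ and its conjugate $\psi^*$. We call $T$ the Brenier map of $Y$ and put
$$
C(Y)=\E\,YZ^\top .
$$
Since $OZ\sim\gamma$ for orthogonal $O$, we have $\tr(C(Y)O^\top)\le\tr C(Y)$ for all such $O$. Hence $C(Y)$ is symmetric and nonnegative definite. If $Y$ is symmetric, uniqueness shows that $T$ is odd.

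Let $X^0=\Sigma^{-1/2}X$. For a symmetric matrix $A$ define
$$
\F(A)=\max\E\ip{AX^0}Z,
$$
the maximum being over all couplings of $X^0$ with $Z\sim\gamma$. If $A$ is positive definite, the maximizer has the form $Z=R_A(X)$ for a rank map $R_A$, which is one-to-one almost everywhere. The choice $A=\Sigma^{1/2}$ gives the {\it plain} optimal transport map, and $A=I$ gives the {\it whitened} one.

Set $\beta=15/16$ if $f$ is even, and $\beta=4/5$ otherwise. Let $e^B(\cdot,v)$ denote the local Bahadur efficiency under (\ref{alt}), whose definition is recalled in Section 3.

\begin{theorem}\label{main}
Let $f$ be a log-concave density on $\R^d$, $d\ge1$. The strictly convex function
\begin{equation}\label{J}
\F(A)-\sqrt\beta\,\tr A-\ln\det A
\end{equation}
has a unique minimizer $A_f$ among positive definite matrices. For the rank map $R_{A_f}$, all $G$ and all $v\ne0$,
$$
e^B(\bar D,v)\ \ge\ e^B(\omega,v)\ >\ \beta .
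$$
\end{theorem}

We call $R_{A_f}$ the {\it balanced} rank map. The proof is completed in Section 5.

\section{Bahadur local efficiency: general expressions}

Suppose that $S_n/\sqrt n\to b(\theta)$ in probability under the alternative, and that under $H_0$ we have $n^{-1}\ln P(S_n\ge\varepsilon\sqrt n)\to-r(\varepsilon)$ with continuous $r$. Then the exact slope of $\{S_n\}$ is $c(S,\theta)=2r(b(\theta))$. It never exceeds $2K(\theta)$, where $K(\theta)=\int h\ln(h/f)$, and one defines \cite{Bah,Nik}
$$
e^B(S,v)=\lim_{\theta\to0+}\frac{c(S,\theta)}{2K(\theta)} .
$$

Put $\xi=\ip vX$ and
$$
\ell_{u,t}(z)=(t-\ip uz)_+-\int(t-\ip uy)_+\,\gamma(dy).
$$
We include the limits $\ell_{u,-\infty}=0$ and $\ell_{u,+\infty}(z)=-\ip uz$. All these functions are $1$-Lipschitz and have norm at most $1$ in $L^2(\gamma)$. Moreover
$$
\bar D_n=\sup_{u,t}\Big|n^{-1/2}\sum_i\ell_{u,t}(Z_i)\Big|\ge\omega_n .
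$$

\begin{lemma}\label{slopes}
For any rank map, $c(\omega,\theta)=|\E_\theta Z|^2$ and $c(\bar D,\theta)=\sup_{u,t}(\E_\theta\ell_{u,t}(Z))^2$. Furthermore
\begin{equation}\label{eff}
e^B(\bar D,v)=\sup_{u,t}\frac{(\E\,\xi\,\ell_{u,t}(Z))^2}{\E\xi^2}\ \ge\ \frac{|\E\,\xi Z|^2}{\E\xi^2}=e^B(\omega,v).
\end{equation}
\end{lemma}

\begin{proof}
The ratio $h/f$ is bounded, so $\E_\theta|Z|<\infty$. Therefore the Kantorovich distance between the empirical and the true law of $Z$ tends to zero almost surely and in mean. Since the $\ell_{u,t}$ are $1$-Lipschitz, $\bar D_n/\sqrt n\to\sup_{u,t}|\E_\theta\ell_{u,t}(Z)|$, and $\E\bar D_n=o(\sqrt n)$ under $H_0$. Also $\omega_n/\sqrt n\to|\E_\theta Z|$.

The statistic $\bar D_n$ is a $1$-Lipschitz function of $(Z_1,\dots,Z_n)\in\R^{nd}$. Under $H_0$, Gaussian concentration gives for $x\ge\E\bar D_n$
$$
1-\Phi(x)\le P(\omega_n\ge x)\le P(\bar D_n\ge x)\le\exp\{-(x-\E\bar D_n)^2/2\}.
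$$
Thus $r(\varepsilon)=\varepsilon^2/2$ for both statistics, and the slopes follow.

By Condition 2, $|G(y)-1/2|\le c|y|$. Dominated convergence and $\E\xi=0$ show that $\delta_\theta=h(X,\theta)/f(X)-1$ satisfies
\begin{equation}\label{L2}
\delta_\theta/\theta\longrightarrow2g(0)\xi\quad\text{in }L^2,\qquad\theta\to0+.
\end{equation}
The function $(1+\delta)\ln(1+\delta)-\delta$ lies between $0$ and $\delta^2$ and is equivalent to $\delta^2/2$ at zero. Hence $2K(\theta)\sim4g^2(0)\theta^2\E\xi^2$. By (\ref{L2}) again, $\E_\theta\ell_{u,t}(Z)=2g(0)\theta\,\E\xi\ell_{u,t}(Z)+o(\theta)$ uniformly in $u,t$. This proves (\ref{eff}).
\end{proof}

With $R=R_A$, the test based on $\bar D_n$ is consistent against every other law that is absolutely continuous with respect to the null law. Indeed, $Z$ then does not have law $\gamma$. By the Cram\'er--Wold theorem some $\ell_{u,t}(Z)$ has a nonzero, possibly infinite, mean, while the critical values are $o(\sqrt n)$.

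Introduce the matrix $M=\E X^0Z^\top$ and the unit vector $w=\Sigma^{1/2}v/|\Sigma^{1/2}v|$. Then
\begin{equation}\label{M}
e^B(\omega,v)=|M^\top w|^2 .
\end{equation}
For $R=R_A$ we write $M=M(A)$, so that $C(AX^0)=AM(A)$.

\section{Two inequalities for the Brenier map}

We use three published facts.

\smallskip
\noindent(a) {\it Stability} \cite[Cor.~5.23]{Vil}. If $Y_n\to Y$ in law and $\E|Y_n|^2\to\E|Y|^2$, then the Brenier maps converge in $\gamma$-measure. Their norms converge too, so they converge in $L^2(\gamma)$.

\noindent(b) {\it Regularity} \cite{CF}. If $Y$ has a smooth positive density on $\R^d$, then its Brenier map is a smooth diffeomorphism of $\R^d$.

\noindent(c) {\it Contraction} \cite{Caf,CP}. The optimal map from a smooth density $e^{-V_1}$ with $D^2V_1\le bI$ to a smooth density $e^{-V_2}$ with $D^2V_2\ge aI$, $a>0$, is $\sqrt{b/a}$-Lipschitz.
\smallskip

Let $Y$ have a smooth positive density $e^{-V}$, and let $T=\nabla\psi$ be its Brenier map. Put $H=D^2\psi$ and $H^{-1}=(H^{ij})$. Subscripts of scalar functions denote derivatives, and expectations are taken with respect to $\gamma$. The change of variables formula reads
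$$
\ln\det H(z)=V(T(z))-|z|^2/2+\text{const}.
$$
Its derivative in $z_k$ is
\begin{equation}\label{first}
\sum_{i,j}H^{ij}\psi_{ijk}=\sum_jV_j(T)\psi_{jk}-z_k .
\end{equation}
Define $Lu=\sum_{i,j}H^{ij}u_{ij}-\sum_jV_j(T)u_j$. Differentiating (\ref{first}) and letting $L$ act entrywise, we obtain
\begin{equation}\label{second}
LH=Q+H\,D^2V(T)\,H-I,\qquad Q_{kl}=\tr\big(H^{-1}\partial_kH\,H^{-1}\partial_lH\big).
\end{equation}
It also follows from (\ref{first}) that $\sum_i\partial_iH^{ij}=-V_j(T)+\sum_kH^{jk}z_k$. Consequently
\begin{equation}\label{div}
Lu=\dv q-\ip zq,\qquad q=H^{-1}\nabla u,
\end{equation}
and for smooth $u$ and smooth compactly supported $\eta$
\begin{equation}\label{parts}
\E\,\eta Lu=-\E\ip{H^{-1}\nabla u}{\nabla\eta}.
\end{equation}
We fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near the origin, and put $\chi_m(z)=\chi(z/m)$.

For any Brenier map $T$, let $a_k$ be the $L^2(\gamma)$-norm of its component of degree $k$ in the Hermite expansion. The component of degree one is $z\mapsto C(Y)z$. Therefore
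$$
a_1^2=\|C(Y)\|^2,\qquad\sum_{k\ge1}a_k^2=\tr\Cov Y .
$$

\begin{theorem}\label{sob}
Let $Y$ have a log-concave density on $\R^d$. Then its Brenier map has two weak derivatives in $L^2(\gamma)$, and
\begin{equation}\label{three}
3\,\E\|D^2T\|^2\le\E\|DT\|^2 ,
\end{equation}
with equality for the uniform law on a cube. Moreover
\begin{equation}\label{trace}
\|C(Y)\|^2>\tfrac45\tr\Cov Y,\qquad\text{and}\qquad\|C(Y)\|^2>\tfrac{15}{16}\tr\Cov Y\ \text{ if $Y$ is symmetric.}
\end{equation}
\end{theorem}

\begin{proof}
Call $Y$ {\it regular} if $V$ is smooth and $aI\le D^2V\le bI$ for some $a,b>0$, and assume this first. By (c), applied in both directions, $H$ and $H^{-1}$ are bounded.

Multiply (\ref{second}) by $\chi_m^2H^2$, take the trace and integrate using (\ref{parts}). The term $\tr(H^2D^2V(T)H^2)$ is nonnegative, so
\begin{equation}\label{cut}
\E\,\chi_m^2\Gamma\le\E\|H\|^2-2\,\E\,\chi_m\sum_{k,l}H^{kl}\,\partial_k\chi_m\,\tr(H^2\partial_lH),
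\end{equation}
where
$$
\Gamma=\tr(H^2Q)+\sum_{k,l}H^{kl}\tr\big(\partial_k(H^2)\,\partial_lH\big).
$$
The quantity $\Gamma$ is invariant under orthogonal changes of coordinates. At a given point choose coordinates in which $H$ is diagonal, with entries $\lambda_i>0$. There $Q_{kk}=\sum_{i,j}\psi_{ijk}^2/(\lambda_i\lambda_j)$ and $(\partial_k(H^2))_{ij}=(\lambda_i+\lambda_j)\psi_{ijk}$. Hence
$$
\Gamma=\sum_{i,j,k}\Big(\frac{\lambda_k^2}{\lambda_i\lambda_j}+\frac{\lambda_i}{\lambda_k}+\frac{\lambda_j}{\lambda_k}\Big)\psi_{ijk}^2\ \ge\ 3\,\|D^2T\|^2,
$$
because the three fractions have product one.

Put $I_m=\E\chi_m^2\|D^2T\|^2<\infty$. By (\ref{cut}) and the Cauchy--Schwarz inequality,
$$
3I_m\le\E\|H\|^2+c\,m^{-1}I_m^{1/2},
$$
with $c$ independent of $m$. So the $I_m$ are bounded, and Fatou's lemma gives (\ref{three}). Since $\E\|DT\|^2=\sum ka_k^2$ and $\E\|D^2T\|^2=\sum k(k-1)a_k^2$, this can be written as
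\begin{equation}\label{herm}
\sum_{k\ge2}k(3k-4)\,a_k^2\le a_1^2 .
\end{equation}

For a general log-concave $Y$, convolve its density with the normal density of covariance $I/n$, multiply by $e^{-|x|^2/(2n)}$ and normalize. The resulting laws are regular, with $a=1/n$ and $b=n+1/n$. They converge to the law of $Y$ together with second moments. By (a), each $a_k$ converges, and Fatou's lemma carries (\ref{herm}) over to $Y$. This gives $\sum k^2a_k^2<\infty$, hence the weak differentiability, and (\ref{three}).

For the cube $[0,1]^d$ the coordinates of $T$ are $\Phi(z_i)$. Equality in (\ref{three}) follows from $3\int z^2e^{-3z^2/2}dz=\int e^{-3z^2/2}dz$.

The coefficient $k(3k-4)$ increases for $k\ge2$ and equals $4$ at $k=2$. Thus $\sum_{k\ge2}a_k^2\le a_1^2/4$, and in particular $a_1>0$. Equality would make $T$ a polynomial of degree exactly two. This is impossible, because an affine matrix function $DT$ that is everywhere nonnegative definite must be constant.

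If $Y$ is symmetric, then $a_2=0$, and so $\sum_{k\ge2}a_k^2\le a_1^2/15$. Equality would make $T$ a polynomial of degree exactly three. Then $|T(z)|\ge c|z|^3$ for large $z$ in some open cone, and $\E e^{\varepsilon|Y|}=\infty$ for all $\varepsilon>0$. But log-concave laws have exponential tails. This proves (\ref{trace}).
\end{proof}

The second inequality does not require log-concavity. The Poincar\'e constant $\kappa(Y)$ is the least $\kappa$ such that $\Var U(Y)\le\kappa\,\E|\nabla U(Y)|^2$ for all smooth $U$.

\begin{theorem}\label{poi}
If $Y$ has a density and $\kappa=\kappa(Y)<\infty$, then $C(Y)\ge\kappa^{-1/2}\Cov Y$ in the sense of quadratic forms.
\end{theorem}

\begin{proof}
Add to $Y$ an independent normal vector of covariance $\varepsilon^2I$. This increases $\kappa$ by at most $\varepsilon^2$ and produces a smooth density with $D^2V\le\varepsilon^{-2}I$. By (a) it is enough to treat such densities. For them (c), applied to $T^{-1}$, gives $H\ge\varepsilon I$.

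Let $u$ be smooth and compactly supported, and write $u=U\circ T$. The field in (\ref{div}) is $q=\nabla U(T)$, and $Dq=D^2U(T)H$. Two Gaussian integrations by parts give
$$
\E(Lu)^2=\E|q|^2+\E\tr\big((Dq)^2\big)=\E|\nabla U(Y)|^2+\E\|H^{1/2}D^2U(T)H^{1/2}\|^2\ge\kappa^{-1}\Var u .
$$
By (\ref{parts}), $L$ is the weighted Laplacian of the Riemannian metric $H$ with the measure $\gamma$. The metric is complete since $H\ge\varepsilon I$. So $L$ is essentially self-adjoint on smooth compactly supported functions \cite[Sect.~3.2]{BGL}, and the inequality extends to the domain of its closure. The operator $-L$ is nonnegative and annihilates constants. On their orthogonal complement its spectrum therefore lies in $[\kappa^{-1/2},\infty)$, which yields
$$
\E\ip{H^{-1}\nabla u}{\nabla u}\ge\kappa^{-1/2}\Var u .
$$
Apply this to $u=\chi_m\ip vT$ and let $m\to\infty$. The terms containing $\nabla\chi_m$ vanish in the limit because $H^{-1}$ is bounded. The left side tends to $\E\ip{Hv}v=\ip{C(Y)v}v$, and the right side tends to $\kappa^{-1/2}\Var\ip vY$.
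\end{proof}

\section{Bahadur local efficiency: lower bounds}

Inequality (\ref{trace}) controls only a sum over directions. It holds, however, for every linear image of $X$, and we use this freedom to control each direction. Define
$$
\rho(f)=\min\{\F(A):\ A\ge0,\ \tr A=1\}.
$$
The function $\F$ is the support function of the compact convex set of matrices $(M+M^\top)/2$, where $M=\E X^0Z^\top$ ranges over all couplings. So $\F$ is convex, continuous and positively homogeneous. The independent coupling shows that $\rho(f)\ge0$. At a positive definite $A$ the optimal coupling is unique. Hence $\F$ is differentiable there, with gradient $(M(A)+M(A)^\top)/2$.

\begin{lemma}\label{comm}
If $A$ is positive definite and commutes with $\nabla\F(A)$, then $M(A)=\nabla\F(A)$.
\end{lemma}

\begin{proof}
The matrix $B=M(A)-\nabla\F(A)$ is antisymmetric. Both $AM(A)=C(AX^0)$ and $A\nabla\F(A)$ are symmetric, so $AB+BA=0$. In an eigenbasis of $A$ this says $(A_{ii}+A_{jj})B_{ij}=0$. Thus $B=0$.
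\end{proof}

\begin{theorem}\label{bal}
Let $f$ satisfy Condition 1.

{\rm(i)} For every rank map, $\min_ve^B(\omega,v)\le\rho^2(f)$.

{\rm(ii)} If $0\le r<\rho(f)$, then $\F(A)-r\tr A-\ln\det A$ has a unique positive definite minimizer $A$. It satisfies $M(A)=rI+A^{-1}$, and for the map $R_A$ we have $e^B(\omega,v)>r^2$ for all $v\ne0$.

{\rm(iii)} If $f$ is log-concave, then $\rho^2(f)>\beta$.
\end{theorem}

Thus $\rho^2(f)$ is exactly the supremum, over all rank maps, of the efficiency of $\omega_n$ in the worst direction.

\begin{proof}
(i) Write $M=BO$ with $B=(MM^\top)^{1/2}$ and $O$ orthogonal. The coupling $(X^0,OZ)$ shows that $\F(A)\ge\tr(AB)\ge\lambda_{\min}(B)\tr A$ for $A\ge0$. So $\lambda_{\min}(B)\le\rho(f)$. By (\ref{M}), the least efficiency is $\lambda_{\min}^2(B)$.

(ii) The function is strictly convex and is at least $(\rho(f)-r)\tr A-\ln\det A$. It therefore tends to infinity when an eigenvalue of $A$ tends to $0$ or to $\infty$, and it has a unique minimizer. There $\nabla\F(A)=rI+A^{-1}$. Now use Lemma \ref{comm} and (\ref{M}).

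(iii) Let $A_*$ attain $\rho=\rho(f)$, and let $E$ be its range. The orthogonal projection of $X^0$ onto $E$ has identity covariance. It is log-concave by Pr\'ekopa's theorem, and it is symmetric if $f$ is even. Every coupling of this projection with a standard normal vector in $E$ extends to a coupling of $X^0$ with $\gamma$. So on matrices with range in $E$, the function $\F$ agrees with the corresponding function for the projection. Replacing $\R^d$ by $E$, we may assume that $A_*$ is positive definite.

By homogeneity $\F(A)-\rho\tr A\ge0$ for all $A\ge0$, with equality at the interior point $A_*$. Hence $\nabla\F(A_*)=\rho I$, and $M(A_*)=\rho I$ by Lemma \ref{comm}. The vector $Y=A_*X^0$ then has $C(Y)=\rho A_*$ and $\Cov Y=A_*^2$. By (\ref{trace}), $\rho^2\tr A_*^2>\beta\tr A_*^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{bal}(iii) we may take $r=\sqrt\beta$ in Theorem \ref{bal}(ii). It remains to apply (\ref{eff}).
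\end{proof}

We also obtain bounds for the two standard maps. For the plain map $\E\xi Z=C(X)v$. The average of $e^B(\omega,v)$ over unit vectors $v$, with weight $\ip{\Sigma v}v$, is therefore $\|C(X)\|^2/\tr\Sigma$. For the whitened map $M=C(X^0)$, and the uniform average over unit vectors $w$ is $\|C(X^0)\|^2/d$. By (\ref{trace}), {\it both averages exceed $\beta$ for every log-concave $f$.} In addition, Theorem \ref{poi} gives for the whitened map and any $f$
\begin{equation}\label{white}
e^B(\bar D,v)\ge e^B(\omega,v)\ge1/\kappa(X^0)\qquad\text{for all }v\ne0 .
\end{equation}
For log-concave $f$ the right side is at least $c/\ln(d+1)$ with an absolute constant $c>0$, by a theorem of Klartag \cite{Kla}. Any better bound in the Kannan--Lov\'asz--Simonovits problem carries over through (\ref{white}).

\section{Signed-rank test for an unknown density}

Now let the null hypothesis state only that the density of the sample is even. We use the transport signed ranks of \cite{HS}, preceded by a sample version of (\ref{J}).

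For $n\ge d$ fix scores $z_1,\dots,z_n\in\R^d$, depending on $n$, with $n^{-1}\sum z_jz_j^\top=I$. Assume that the empirical law of the $2n$ points $\pm z_j$ converges weakly to $\gamma$. Put $\Sigma_n=n^{-1}\sum X_iX_i^\top$ and
\begin{equation}\label{Fn}
\F_n(A)=\max_{\pi,\varepsilon}\frac1n\sum_{i=1}^n\varepsilon_i\ip{A\Sigma_n^{-1/2}X_i}{z_{\pi(i)}},
\end{equation}
where $\pi$ is a permutation and $\varepsilon_i=\pm1$. Let $A_n$ be the minimizer of $\F_n(A)-\sqrt{15/16}\,\tr A-\ln\det A$, or $A_n=I$ if there is none. Choose $(\pi,\varepsilon)$ uniformly at random among the maximizers in (\ref{Fn}) for $A=A_n$, and set
$$
\hat Z_i=\varepsilon_iz_{\pi(i)},\qquad\hat\omega_n=\Big|n^{-1/2}\sum_i\hat Z_i\Big| .
$$
The natural competitor is Hotelling's test, which is asymptotically equivalent to the score test for (\ref{skew}); see \cite{BGHL} for its optimality in elliptical models. For $\hat\omega_n$ we understand the slope as the lower limit of $-2n^{-1}\ln(p\text{-value})$, and the local efficiency as a lower limit too.

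\begin{theorem}\label{rank}
For every even density, $\hat\omega_n$ has the law of $|n^{-1/2}\sum\varepsilon_jz_j|$ with independent symmetric signs. If $f$ is even and log-concave, then under (\ref{skew}), for all $d$, $G$ and $v$, both its local Bahadur efficiency and its Pitman efficiency relative to Hotelling's test exceed $15/16$.
\end{theorem}

\begin{proof}
Replacing $X_i$ by $-X_i$ changes none of $\Sigma_n$, $\F_n$, $A_n$, and it reverses $\varepsilon_i$ in each maximizer. Under the null hypothesis, the joint law of $\pi$ and the pairs $(X_i,\varepsilon_i)$ is thus unchanged when any one pair changes sign. So the signs are uniform given $\pi$, which proves the first assertion.

Let $R=R_{A_f}$. It is the gradient of an even convex function composed with a linear map, so we may take a version that is odd and continuous at almost every point of the support of $f$. We claim that for each fixed $\theta\ge0$
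\begin{equation}\label{haj}
n^{-1}\sum_i|\hat Z_i-R(X_i)|^2\longrightarrow0\quad\text{almost surely.}
\end{equation}
Since $h(x,\theta)+h(-x,\theta)=2f(x)$, the empirical law of the points $\pm X_i$ converges to the law of $X$, and $\Sigma_n\to\Sigma$. By Birkhoff's theorem, $\F_n(A)$ is the largest expected scalar product over couplings of the empirical laws of $\pm A\Sigma_n^{-1/2}X_i$ and $\pm z_j$. Both laws converge together with second moments. Hence $\F_n\to\F$ pointwise and, by convexity, locally uniformly. Since (\ref{J}) has a unique minimizer, convexity also gives $A_n\to A_f$.

It follows that every limit point of the empirical law of the pairs $\pm(X_i,\hat Z_i)$ is an optimal coupling for $A_f$. By uniqueness this law converges to that of $(X,R(X))$, so $n^{-1}\sum\min(1,|\hat Z_i-R(X_i)|)\to0$. The empirical laws of $|\hat Z_i|^2$ and $|R(X_i)|^2$ are uniformly integrable, by the assumption on the scores and by the strong law of large numbers. This proves (\ref{haj}).

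By (\ref{haj}), $\hat\omega_n/\sqrt n\to|\E_\theta R(X)|$. Under the null hypothesis, Hoeffding's inequality on a finite net of the unit sphere gives
$$
P(\hat\omega_n\ge x)\le c(d,\delta)\exp\{-(1-\delta)x^2/2\},\qquad0<\delta<1 .
$$
So the slope is at least $|\E_\theta R(X)|^2=c(\omega,\theta)$. The even density closest to $h(\cdot,\theta)$ in Kullback--Leibler information is its symmetrization $f$. The benchmark is therefore still $2K(\theta)$, and Theorem \ref{main} gives the Bahadur bound.

For $\theta=0$ the joint law of the vectors $\Delta_i=\hat Z_i-R(X_i)$ is invariant under separate changes of sign. Chebyshev's inequality, conditional on the unordered pairs $\{\pm\Delta_i\}$, and (\ref{haj}) give $n^{-1/2}\sum\Delta_i\to0$ in probability. By (\ref{L2}) the family is locally asymptotically normal with score $2g(0)\xi$. Le Cam's third lemma shows that for $\theta=\tau/\sqrt n$ the statistic $\hat\omega_n^2$ is asymptotically $\chi_d^2$ with noncentrality $4g^2(0)\tau^2|\E\xi Z|^2$. For Hotelling's statistic the noncentrality is $4g^2(0)\tau^2\E\xi^2$. The ratio is $e^B(\omega,v)>15/16$.
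\end{proof}

\section{Bahadur local efficiency: examples and discussion}

{\it The constants are nearly optimal.} Let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$ and let $v$ be a coordinate vector. Take any rank map and put $N=\ip uZ$. Both $\min(N,t)$ and $N-\min(N,t)$ are nondecreasing in $N$. The rearrangement inequality and the symmetry of $\xi$ give
$$
|\E\xi\ell_{u,t}(Z)|\le\sqrt{12}\,\Cov(\Phi(N),\min(N,t))\le\sqrt{12}\,\Cov(\Phi(N),N)=\sqrt{3/\pi}.
$$
Thus $e^B(\bar D,v)\le3/\pi$ in every dimension and for every rank map. Similarly, if a coordinate of $X$ is centered exponential, then $e^B(\omega,v)$ in that direction is at most the squared maximal correlation of an exponential and a normal variable, which is approximately $0.816$.

\smallskip
{\it The plain map can be very inefficient.} Let $d\ge2$, let $X^0$ be uniform on the same cube, and put
$$
v=d^{-1/2}(1,\dots,1)^\top,\qquad\Pi=I-vv^\top,\qquad X=(\Pi+\varepsilon vv^\top)X^0 .
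$$
Write $\xi^0=\ip v{X^0}$. The optimal coupling for $X$ is unique, so it is invariant under permutations of coordinates. Hence $\E\xi^0Z$ is a multiple of $v$, and $e^B(\omega,v)=(\E\xi^0\ip vZ)^2$.

As $\varepsilon\to0$, every limit point of the couplings $(X^0,Z)$ maximizes $\E\ip{\Pi X^0}{\Pi Z}$. Mixed second moments converge because the marginals are fixed. In such a limit $\Pi X^0$ is a function of $\Pi Z$ by Brenier's theorem, and so it is independent of $\ip vZ$. Therefore
$$
\limsup_{\varepsilon\to0}e^B(\omega,v)\le\E\Var(\xi^0\mid\Pi X^0).
$$
Given $\Pi X^0$, the variable $\xi^0$ is uniform on a chord of the cube. The chord has length $\sqrt{12d}\,(1-W)$, where $W$ is the range of $d$ independent uniform variables on $[0,1]$. Since $1-W$ has the beta law with parameters $2$ and $d-1$, the right side equals $6d/((d+1)(d+2))$. So $e^B(\omega,v)<6/d$ for small $\varepsilon$.

These results are collected in Table 1.

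\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\centering
\caption{Local efficiency of $\omega_n$ for even log-concave densities on $\R^d$. The averages for the plain and whitened maps are defined in Section 5. In the last row the average is uniform.}
\vspace{6pt}
\begin{tabular}{|l|c|c|}\hline
Rank map&Average over directions&Worst direction\\\hline
Plain&$>15/16$&can be $<6/d$\\\hline
Whitened&$>15/16$&$\ge1/\kappa(X^0)$\\\hline
Balanced&$>15/16$&$>15/16$\\\hline
Any, for $f$ uniform on a cube&$\le3/\pi$&$\le3/\pi$\\\hline
\end{tabular}
\end{table}

{\it Heavy tails.} Some restriction on $f$ is needed even for $d=1$. If almost all the variance comes from an event of small probability, then (\ref{eff}) and the Cauchy--Schwarz inequality make the efficiency small. Scale mixtures nevertheless retain a dimension-free bound. Let $X=SY$, where $Y$ has density $f_0$ and $S>0$ is independent of $Y$. Using the couplings of $Y$, with $S$ independent of them, we get $\rho^2(f)\ge\rho^2(f_0)(\E S)^2/\E S^2$. For the multivariate Student law with five degrees of freedom this gives $\rho^2(f)\ge8/(3\pi)=0.848\ldots$ for all $d$.

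\smallskip
{\it Relation to the slicing theorem.} For a regular $Y$, the Kullback--Leibler information with respect to the normal law with the same mean and covariance is
$$
D(Y)=\tfrac12\ln\det\Cov Y-\E\ln\det H .
$$
The slicing theorem \cite{KL} is equivalent to the bound $D(Y)\le cd$, see \cite{BM}. Since $\ln\det C(Y)\ge\E\ln\det H$, it bounds the average efficiency of the whitened test from below by $e^{-2c}$.

Conversely, the calculation of Section 4 recovers that theorem. For regular $X$ take $Y=AX^0$, with $A$ from Theorem \ref{bal}(ii) for $r=0$. Then $\E H=C(Y)=I$, and (\ref{three}) with the Gaussian Poincar\'e inequality gives $\E\|H-I\|^2\le d/2$. Integrating the trace of (\ref{second}) gives $\E\tr Q\le d$. The logarithmic mean dominates the geometric mean, so $\|\partial_k\ln H\|^2\le Q_{kk}$, and therefore $\E\|\ln H-\E\ln H\|^2\le d$. As $\E\tr(H\ln H)\ge\E\tr(H-I)=0$, we get
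$$
-\E\ln\det H\le\E\tr\big((H-I)\ln H\big)\le d/\sqrt2 .
$$
By (\ref{trace}), $\det\Cov Y\le(5/4)^d$. Hence $D(X)=D(Y)\le0.82\,d$, and lower semicontinuity extends this to all log-concave laws. We claim no novelty for this conclusion or its constant.

\section{Conditions of local optimality}

A test is locally optimal in the direction $v$ if its efficiency there equals $1$. The map $(u,t)\mapsto\ell_{u,t}$ is continuous into $L^2(\gamma)$ on the compact set $\{|u|=1\}\times[-\infty,\infty]$. So the supremum in (\ref{eff}) is attained. The norm of $\ell_{u,t}$ is less than $1$ unless $t=+\infty$. By the equality case of the Cauchy--Schwarz inequality, each of $\bar D_n$ and $\omega_n$ is locally optimal exactly when $\ip vX$ is a linear function of $R(X)$.

If this holds for all $v$, then $X$ is normal. Conversely, for normal $X$ we have $R_A(X)=X^0$ for every positive definite $A$. Local optimality of these tests in all directions thus characterizes the normal law.

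At the other extreme, we have shown that
$$
15/16\le\inf\rho^2(f)\le3/\pi,
$$
where the infimum is over all dimensions and all even log-concave densities. We have not determined its exact value. The equality case of (\ref{three}) suggests that the cube is least favorable, in which case the value would be $3/\pi$.

\begin{thebibliography}{99}\small
\bibitem{AC} A. Azzalini, A. Capitanio, {\it The Skew-Normal and Related Families}, Cambridge Univ. Press, 2014.
\bibitem{BGHL} S. Babi\'c, L. Gelbgras, M. Hallin, C. Ley, Optimal tests for elliptical symmetry: specified and unspecified location, arXiv:1911.08171.
\bibitem{Bah} R.R. Bahadur, {\it Some Limit Theorems in Statistics}, SIAM, 1971.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BM} S. Bobkov, M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, IEEE Trans. Inform. Theory 57 (2011) 4940--4954.
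\bibitem{Bre} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, Comm. Pure Appl. Math. 44 (1991) 375--417.
\bibitem{Caf} L. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, Comm. Math. Phys. 214 (2000) 547--563.
\bibitem{CK} Y. Chen, B. Klartag, Digesting the proof of the sharp thin-shell inequality, preprint, 2026.
\bibitem{CS} H. Chernoff, I.R. Savage, Asymptotic normality and efficiency of certain nonparametric test statistics, Ann. Math. Statist. 29 (1958) 972--994.
\bibitem{CGHH} V. Chernozhukov, A. Galichon, M. Hallin, M. Henry, Monge--Kantorovich depth, quantiles, ranks and signs, Ann. Statist. 45 (2017) 223--256.
\bibitem{CP} S. Chewi, A.-A. Pooladian, An entropic generalization of Caffarelli's contraction theorem via covariance inequalities, C. R. Math. 361 (2023) 1471--1482.
\bibitem{CF} D. Cordero-Erausquin, A. Figalli, Regularity of monotone transport maps between unbounded domains, Discrete Contin. Dyn. Syst. 39 (2019) 7101--7112.
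\bibitem{DBS} N. Deb, B.B. Bhattacharya, B. Sen, Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport, arXiv:2104.01986.
\bibitem{DN} A. Durio, Ya.Yu. Nikitin, Local efficiency of integrated goodness-of-fit tests under skew alternatives, arXiv:1605.07385.
\bibitem{GM} A. Giannopoulos, V. Milman, Extremal problems and isotropic positions of convex bodies, Israel J. Math. 117 (2000) 29--60.
\bibitem{HBCM} M. Hallin, E. del Barrio, J. Cuesta-Albertos, C. Matr\'an, Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach, Ann. Statist. 49 (2021) 1139--1165.
\bibitem{HP} M. Hallin, D. Paindaveine, Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks, Ann. Statist. 30 (2002) 1103--1133.
\bibitem{HN00} N. Henze, Ya.Yu. Nikitin, A new approach to goodness-of-fit testing based on the integrated empirical process, J. Nonparametr. Stat. 12 (2000) 391--416.
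\bibitem{HN02} N. Henze, Ya.Yu. Nikitin, Watson-type goodness-of-fit tests based on the integrated empirical process, Math. Methods Statist. 11 (2002) 183--202.
\bibitem{HL} J.L. Hodges, E.L. Lehmann, The efficiency of some nonparametric competitors of the $t$-test, Ann. Math. Statist. 27 (1956) 324--335.
\bibitem{HS} Z. Huang, B. Sen, Multivariate symmetry: distribution-free testing via optimal transport, arXiv:2305.01839.
\bibitem{JW} P. Jing, J. Wang, Testing the equality of multivariate distributions using the bootstrap and integrated empirical processes, Comm. Statist. Theory Methods 35 (2006) 661--670.
\bibitem{Kla} B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inven. Anal. (2023), Paper No. 4.
\bibitem{KK} B. Klartag, A.V. Kolesnikov, Eigenvalue distribution of optimal transportation, Anal. PDE 8 (2015) 33--55.
\bibitem{KL} B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025).
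\bibitem{Kol} A.V. Kolesnikov, Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures, Discrete Contin. Dyn. Syst. 34 (2014) 1511--1532.
\bibitem{Nik} Ya.Yu. Nikitin, {\it Asymptotic Efficiency of Nonparametric Tests}, Cambridge Univ. Press, 1995.
\bibitem{Vil} C. Villani, {\it Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}

\end{document}
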